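# COMPOSITE REGRESSION: CONSISTENCY UNDER TWO MOMENTS AND A SHARP THRESHOLD IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Composite regression fits $K$ linear models by minimizing a residual sum of squares, a $k$-means term and an adaptive LASSO penalty of level $\lambda_n$. Huang (2017) proved strong consistency of its global minimizer in fixed dimension, under four regularity conditions and $n^{1/2}\lambda_n\to0$. We show that finite second moments and $\lambda_n\to0$ suffice for almost sure convergence to the set of population minimizers. We then let the dimension $d$ grow, with $K\ge2$ fixed, assuming a nondegenerate design and bounded fourth moments of the response and of all projections. For $d=o(n)$ and $d\lambda_n\to0$, we find the sharp threshold for risk consistency, which compares the largest covariate norms with the cost of giving up clusters. It can fail with fewer than four moments. If the risk also grows quadratically away from a unique bounded minimizer, then $d=o(n)$ is necessary for consistency, and below the threshold the error has exact order $(d/n)^{1/2}$ for small penalties. We also give conditions for selection consistency that involve no density.

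*Key words and phrases:* Adaptive LASSO, asymptotic consistency, clusterwise regression, growing dimension, heavy tails, $k$-means clustering.

## 1. Introduction

An example shows what can happen when clustering and regression are carried out together with many covariates. Two equally likely groups are separated along the first coordinate of $\mathbf x\in\mathbb R^d$. The response is $x_2$ in one group and $-x_2$ in the other. Every projection of $\mathbf x$ has a bounded fourth moment and $n^{1/2}\ll d\ll n$, but a vanishing fraction of the observations have squared norm close to $cn$. With the constants given in Section 4.1, the fit recovers both regressions when $c<5/4$. When $c>5/4$, it is asymptotically no better than a model with one group.

The fit in question is the penalized composite regression of Huang (2017). Theorem 1 of that paper gives strong consistency for a fixed distribution, so it does not address this example. Besides second moments, it assumes a unique population solution for each number of clusters up to $K$, two nondegeneracy conditions on the design, and $n^{1/2}\lambda_n\to0$. For $K\ge2$, both design conditions fail as soon as the model has an intercept and one binary covariate.

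We strengthen that theorem in two steps. For a fixed distribution, we remove every distributional assumption except the second moment, and require only $\lambda_n\to0$. Our main result concerns growing dimension. Under fourth moments, a nondegenerate design and a small penalty, it locates the boundary between consistency and inconsistency of the risk, including the constant, throughout the range $d=o(n)$. Adding a quadratic growth condition gives matching upper and lower rates. Throughout, $K$ is fixed and the estimator is a global minimizer.

Section 2 defines the estimator and reviews earlier work. Section 3 states the theorems, Section 4 works out three examples, and Section 5 concludes. Conditions are collected in Appendix A and proofs in Appendix B.

## 2. Method

### 2.1. Formulation

Let $z_i=(\mathbf x_i,y_i)$, $i\le n$, be independent with law $P$ on $\mathbb R^d\times\mathbb R$, and let $P_n$ be their empirical measure. Fix $\tau>0$. For a component $\theta=(\beta,\mu)\in\mathbb R^{2d}$ and a tuple $A$ of components, with repetitions allowed, put

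$$\ell_\theta(z)=(y-\mathbf x^T\beta)^2+\tau\|\mathbf x-\mu\|^2,\qquad g_A=\min_{\theta\in A}\ell_\theta,\qquad \Phi(A,\Omega)=\int g_A\,d\Omega .$$

Let $m_k$ be the infimum of the risk $\Phi(A,P)$ over $k$-tuples. Write $\bar{\mathcal A}\subset\mathbb R^{2Kd}$ for the set of $K$-tuples attaining $m_K$, and $\rho(A)$ for the Euclidean distance from $A$ to $\bar{\mathcal A}$. No bound is imposed on the parameters.

### 2.2. Penalty function

Let $\tilde A_n$ minimize $\Phi(\cdot,P_n)$ over $K$-tuples. For a deterministic $\lambda_n>0$, the estimator $\hat A_n$ minimizes

$$W(A)=\Phi(A,P_n)+\lambda_n\sum_{k=1}^K\sum_{j=1}^d\frac{|\beta_{kj}|}{|\tilde\beta_{kj}|},\tag{2.1}$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. The weights are those of Zou (2006). Both minima are attained, because each of the finitely many assignments of observations to components gives a least squares or LASSO problem. Any measurable choice of minimizers is allowed.

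### 2.3. Related work

The unpenalized criterion appears in Stanforth, Kolossov and Mirkin (2007) and Manwani and Sastry (2012). Huang's analysis builds on Pollard (1981) and Sun, Wang and Fang (2012). For the regression term alone, Ghosh et al. (2022) and Ghosh and Mazumdar (2024) give generalization bounds for bounded data and bounded coefficients.

More is known for the $k$-means term alone. Telgarsky and Dasgupta (2013) and Dinh et al. (2016) obtain rates under moment conditions. Klochkov, Kroshnin and Zhivotovskiy (2021) treat robust estimators under two moments, and Levrard (2018) proves oracle inequalities and support recovery for penalized centers. The closest work is Blanchard, Jaffe and Zhivotovskiy (2025). They show that, in fixed dimension and with infinite variance, an extreme observation can capture a center and destroy consistency. That mechanism also drives our Theorem 2. We show that it occurs in growing dimension despite bounded fourth moments, that it is the only obstruction under the conditions of that theorem, and where it starts.

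Our proof needs a bound on sums of few heavy-tailed vectors. Tikhomirov (2018) bounds the error of a sample covariance matrix by a multiple of $\max_i\|\mathbf x_i\|^2/n$ plus terms that vanish when $d=o(n)$. A sharp threshold requires the multiple one, for each small cluster separately. Lemma 3 provides this by adapting his idea of random sparsification, which is related to Maurey's empirical method. Our one-sided truncations are in the spirit of Mendelson (2015).

## 3. Asymptotic Properties

Conditions C1–C5 are stated in Appendix A. In order, they ask for second moments, uniqueness up to labels, bounded fourth moments, a nondegenerate design, and quadratic growth of the risk at a unique bounded minimizer. "With high probability" means with probability tending to one.

### 3.1. Estimation consistency for a fixed distribution

**Theorem 1.** *Let $P$ be fixed and satisfy C1. Then $\bar{\mathcal A}$ is nonempty, and the following hold.*

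*(a) If $\lambda_n\to0$, then $\rho(\hat A_n)\to0$ and $\Phi(\hat A_n,P)\to m_K$ almost surely. The same conclusions hold for $\tilde A_n$.*

*(b) Suppose that C2 holds and some $\bar\beta_k\ne0$. If $\rho(\hat A_n)\to0$ in probability, then $\lambda_n\to0$.*

Part (a) contains Theorem 1 of Huang (2017). It allows discrete or collinear covariates and an unbounded set $\bar{\mathcal A}$.

### 3.2. Estimation consistency in growing dimension

Now let $P$ and $d$ depend on $n$, and let $K\ge2$. Write $\xi_1\ge\xi_2\ge\cdots$ for the ordered values of $\|\mathbf x_i\|^2/n$. For $0\le j\le K-1$, define

$$V_n(j)=\tau(\xi_1+\dots+\xi_j)-(m_{K-j}-m_K),\qquad \Gamma_n=\max_{1\le j\le K-1}V_n(j).\tag{3.1}$$

The first term of $V_n(j)$ is the gain from giving each of the $j$ longest covariate vectors its own center. The second is the cost of fitting the population with $j$ fewer components.

**Theorem 2.** *Suppose that $K\ge2$, C3 and C4 hold, $d=o(n)$ and $d\lambda_n\to0$. For every $\epsilon>0$ and $B<\infty$, the following implications hold with high probability.*

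*(a) If $\Gamma_n\le-\epsilon$, then $\Phi(\hat A_n,P)\le m_K+\epsilon$.*

*(b) If $\Gamma_n\ge\epsilon$, then $\Phi(\hat A_n,P)\ge m_{K-1}-\epsilon$ and $\max_k\|\hat\mu_k\|>B$.*

*(c) If $\xi_1\le B$, then some $j\in\{0,\dots,K-1\}$ satisfies*

$$V_n(j)\ge\max_{0\le l\le K-1}V_n(l)-\epsilon\qquad\text{and}\qquad|\Phi(\hat A_n,P)-m_{K-j}|\le\epsilon .$$

Thus the risk is asymptotically optimal below the threshold $\Gamma_n=0$, and at least one whole component is lost above it. Part (c) says how many are lost. No uniqueness or smoothness is assumed. The next result concerns the parameters.

**Theorem 3.** *Suppose that $K\ge2$ and C3–C5 hold.*

*(a) Let $d=o(n)$, and let $\Gamma_n\le-\gamma$ with high probability for some $\gamma>0$. Then $\rho(\tilde A_n)^2=O_P(d/n)$. If $d\lambda_n\to0$, then $\rho(\hat A_n)^2=O_P(d/n+d\lambda_n)$.*

*(b) Whatever the value of $\lambda_n$, if $d\ge2K+2$, then*

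$$\Pr\Big\{\rho(\hat A_n)^2\ge\frac{wd}{4n}\Big\}\ge\frac{w^2}{48L^4},$$

*where $L$ and $w$ are the constants in C3 and C4.*

The bounds match when $\lambda_n=O(1/n)$. The lower bound holds for every distribution satisfying the conditions, not only for a least favorable one.

Under C3–C5 and $d\lambda_n\to0$, consistency of $\hat A_n$ therefore requires that $d=o(n)$ and that $\Gamma_n\le\gamma$ with high probability for every $\gamma>0$. It follows from $d=o(n)$ and $\Gamma_n\le-\gamma$ with high probability for some $\gamma>0$.

Appending a remote component to an optimal $(K-1)$-tuple shows that $m_{K-1}-m_K\ge\kappa$, with $\kappa$ as in C5. Hence $\xi_1=o_P(1)$ places us below the threshold. As $E\xi_1^2\le L^4d^2/n$, this is automatic when $d=o(n^{1/2})$. Section 4.1 shows that consistency can fail for every sequence $n^{1/2}\ll d\ll n$.

### 3.3. Selection consistency

Under C2, let $s$ be the number of nonzero $\bar\beta_{kj}$, and let $\beta_{\min}$ be their smallest absolute value, with $\beta_{\min}=\infty$ if $s=0$. We call selection *exact* if the regression coefficients of $\hat A_n$ have the same zero pattern as those of a nearest element of $\bar{\mathcal A}$.

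**Theorem 4.** *(a) Let $P$ be fixed and satisfy C1 and C2. If $\lambda_n\to0$ and $\rho(\tilde A_n)^2=o_P(\lambda_n)$, then selection is exact with high probability.*

*(b) Suppose that $K\ge2$, C3–C5 hold, $d=o(n)$, and $\Gamma_n\le-\gamma$ with high probability for some $\gamma>0$. If $s\ge1$ and $sd/n\ll\lambda_n\ll\beta_{\min}^2/s$, then selection is exact with high probability, and*

$$\rho(\hat A_n)^2=O_P\big(d/n+s\lambda_n^2/\beta_{\min}^2\big).$$

By Theorem 1, part (a) applies whenever $\lambda_n$ tends to zero slowly enough. When $s$ and $1/\beta_{\min}$ are bounded, the range in (b) is $d/n\ll\lambda_n\ll1$, which is nonempty for every $d=o(n)$. Neither part uses the density and boundary conditions of Theorem 2 in Huang (2017). Section 4.3 explains why the range of $\lambda_n$ in that theorem cannot be kept under second moments alone.

## 4. Examples

In the first two scenarios, $K=2$, $\tau=1$ and $d\lambda_n\to0$. We write $\mathbf e_j$ for the coordinate vectors.

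### 4.1. Scenario I: an explicit threshold

Let $n^{1/2}\ll d\ll n$ and $c>0$. Take a uniform sign $\sigma$, a standard normal $G\in\mathbb R^{d-1}$ and a scale $r$, all independent. The scale equals $(cn/d)^{1/2}$ with probability $(d/n)^2$, and $1/2$ otherwise. Set

$$\mathbf x=(\sigma,rG),\qquad y=\sigma x_2 .$$

Then $Er^2\to1/4$ and $Er^4\le1/16+c^2$, so C3 holds. Given $\sigma$ and $r=1/2$, a unit projection $\mathbf x^Tu$ has law $N(\sigma u_1,(1-u_1^2)/4)$. These laws form a compact family with no atom at zero, so they give uniformly small mass to small neighborhoods of zero. This yields C4.

Consider two centers whose Voronoi cells have probabilities $p_k$ and means $\nu_k$. Since $E\mathbf x=0$, both means are multiples of one unit vector $u$, and

$$E\min_k\|\mathbf x-\mu_k\|^2=E\|\mathbf x\|^2-E\{E(\mathbf x^Tu\mid\text{cell})^2\}+\sum_kp_k\|\mu_k-\nu_k\|^2\ge E\|\mathbf x\|^2-1\tag{4.1}$$

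for large $n$. The components $\bar\theta_\pm=(\pm\mathbf e_2,\pm\mathbf e_1)$ attain this bound with zero residuals, so $m_2=E\|\mathbf x\|^2-1$. Since $E(y\mathbf x)=0$, we have $m_1=E\|\mathbf x\|^2+Er^2$.

The number of observations with the large scale diverges, and $\max_i|\|G_i\|^2/d-1|\to0$ in probability. Thus $\xi_1\to c$ and $\Gamma_n\to c-5/4$. Theorem 2 gives, in probability,

$$\Phi(\hat A_n,P)-m_2\longrightarrow\begin{cases}0,&c<5/4,\\ 5/4,&c>5/4.\end{cases}$$

Condition C5 also holds. Write $A=\bar A+h$ with $h_\pm=(b_\pm,a_\pm)$. Using component $\sigma$ for every observation gives excess risk $E(\mathbf x^Tb_\sigma)^2+E\|a_\sigma\|^2\ge\|h\|^2/10$. For small $h$, switching components saves at most

$$E\{(\mathbf x^Tb_\sigma)^2+2|\mathbf x^T(a_+-a_-)|-3\}_+\le E(\mathbf x^Tb_\sigma)^4+2E\{\mathbf x^T(a_+-a_-)\}^4=O(\|h\|^4).$$

This gives quadratic growth near $\bar A$. Now suppose that the excess risk of a sequence of tuples tends to zero. Then (4.1) is asymptotically an equality. This forces $u_1^2\to1$, the cells to agree asymptotically with $\{\sigma=\pm1\}$, and, after relabeling, $\|a_\pm\|\to0$. The excess risk is then at least $E\min\{(\mathbf x^Tb_\sigma)^2,4\}-o(1)$, and the bound used for C4 gives $\|b_\pm\|\to0$. This proves C5.

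### 4.2. Scenario II: fewer than four moments

Fix $p\in(2,4)$ and $c\in(5/8,5/4)$, and let $d=\lfloor n/\log n\rfloor$ and $N=\lfloor d^{p/2}\rfloor$. There are unit vectors $v_1,\dots,v_N\in\mathbb R^{d-1}$ with $\sum_j|v_j^Tu|^p\le C$ for all unit $u$. Indeed, by Chevet's inequality (Vershynin (2018, Section 8.7)), an $N\times(d-1)$ standard Gaussian matrix has expected $\ell_2\to\ell_p$ norm at most $C(d^{1/2}+N^{1/p})$. Its rows all have norm at least $d^{1/2}/2$ with high probability, and we normalize them.

Replace $rG$ in Scenario I by a vector that is uniform on $\{\pm(cn)^{1/2}v_j\}$ with probability $\pi=Nn^{-p/2}\to0$, and equals $G/2$ otherwise. All projections have bounded $p$th moments, and C4 holds. As before, $m_2=E\|\mathbf x\|^2-1$ and $\Gamma_n\to c-5/4<0$.

Since $n\pi\gg N^{1/2}$, with high probability two observations share the same long vector $v$. Zero slopes with centers $0$ and $(0,v)$ then give

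$$\Phi(A,P_n)-P_n\|\mathbf x\|^2\le P_ny^2-2c\to1/4-2c<-1 .$$

For centers in any fixed ball, the left side is at least $-1-o_P(1)$, by (4.1) and the contraction inequality (B.2). Hence $\max_k\|\hat\mu_k\|\to\infty$ in probability. As in Scenario I, (4.1) then prevents the excess risk from tending to zero. So Theorem 2(a) fails if the exponent four in C3 is replaced by any $p<4$.

### 4.3. Scenario III: selection with two moments

Let $K=d=1$. Let $x$ have a continuous symmetric density that vanishes near zero, with $P(|x|>t)\sim t^{-5/2}$. Set $y=x\varepsilon$, with $\varepsilon$ an independent standard normal variable. Then $\bar\beta=0$, and Conditions 1–6 of Huang (2017) hold, the last one vacuously.

Here $\hat\beta=0$ if and only if $\lambda_n\ge2\tilde\beta^2P_nx^2$. The variable $xy$ is symmetric with tail index $5/4$, so $n^{1/5}\tilde\beta$ has a nondegenerate stable limit. Thus $\Pr(\hat\beta=0)\to0$ whenever $n^{1/2}\lambda_n\to0$, and Theorem 2 of that paper needs a stronger assumption than those printed. Our Theorem 4(a) applies for $n^{-2/5}\ll\lambda_n\ll1$.

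## 5. Conclusion

For a fixed distribution, composite regression with a vanishing penalty is consistent under second moments alone. In growing dimension, under the conditions of Theorem 2, the outcome is decided by the $K-1$ longest covariate vectors. We have not treated the critical window $\Gamma_n=o_P(1)$, a growing $K$, or the local minimizers returned by alternating algorithms. We do not claim that the dependence on $s$ in Theorem 4(b) is optimal.

## Appendix A: Regularity Conditions

The positive constants $L,w,\kappa$ do not depend on $n$. For limit statements, the conditions are needed only for large $n$.

**C1.** $E(\|\mathbf x\|^2+y^2)<\infty$.

**C2.** $\bar{\mathcal A}$ consists of the relabelings of one tuple $\bar A=(\bar\beta_k,\bar\mu_k)_{k\le K}$.

**C3.** $Ey^4\le L^4$, and $E(\mathbf x^Tu)^4\le L^4$ for every unit vector $u$.

**C4.** $E\min_{k\le K}(\mathbf x^Tu_k)^2\ge w$ for all unit vectors $u_1,\dots,u_K$.

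**C5.** C2 holds, $\|\bar A\|\le L$, and $\Phi(A,P)-m_K\ge\kappa\min\{\rho(A)^2,1\}$ for all $K$-tuples $A$.

Condition C1 is Huang's Condition 1, and C4 is his Condition 3 made uniform in $n$. Condition C3 implies $E\|\mathbf x\|^4\le L^4d^2$. For fixed $P$, Lemma 2 shows that C5 follows from C1, C2 and a positive definite Hessian of the risk at $\bar A$.

## Appendix B: Proofs

Put $f_\theta=\ell_\theta-\tau\|\mathbf x\|^2$ and $f_A=\min_{\theta\in A}f_\theta$, with $f_A=\infty$ for the empty tuple. Let $F(A)=Pf_A$, $F_n(A)=P_nf_A$ and $M_k=m_k-\tau E\|\mathbf x\|^2$. If $v$ is a unit vector with $\mu=\|\mu\|v$, then

$$f_\theta\ge\tau(\|\mu\|^2-2\mathbf x^T\mu)\ge-\tau(\mathbf x^Tv)^2 .$$

Under C3, it follows that $-\tau KL^2\le M_k\le L^2$ for $1\le k\le K$. Constants $C$ do not depend on $n$.

We use two standard tools. First, consider sets defined by a bounded number of polynomial inequalities of bounded degree, with $q$ real parameters. They form a class of VC dimension $O(q)$ (Goldberg and Jerrum (1995)). Let $\omega_n$ be the supremum of $|P_n-P|$ over half-spaces and the sets $\{f_A>t\}$ and $\{g_A>t\}$, where $A$ has at most $K$ components. The VC bounds (Vershynin (2018, Section 8.3)) give

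$$E\omega_n\le C(d/n)^{1/2},\qquad\text{and }\ \omega_n\to0\ \text{ almost surely for fixed }P.\tag{B.1}$$

Second, if the maps $\phi_i:\mathbb R^q\to\mathbb R$ are $a$-Lipschitz and the $\varepsilon$'s are independent uniform signs, then (Maurer (2016))

$$E\sup_h\sum_i\varepsilon_i\phi_i(t_i(h))\le\sqrt2\,a\,E\sup_h\sum_{i,l}\varepsilon_{il}t_{il}(h).\tag{B.2}$$

### B.1. Proof of Theorem 1

**Lemma 1.** *Let $\Delta_n=F_n(\hat A_n)-F_n(\tilde A_n)$. Then $0\le\Delta_n\le Kd\lambda_n$, and $\hat\beta_{kj}\ne0$ implies*

$$\lambda_n^2\le4\tilde\beta_{kj}^2\,\Delta_n\,P_nx_j^2 .$$

*Proof.* The first claim follows from $W(\hat A_n)\le W(\tilde A_n)$. Fix an optimal assignment for $\hat A_n$, and let $I$ be the set assigned to component $k$. With this assignment held fixed, $\hat A_n$ still minimizes the penalized criterion. So if $\hat\beta_{kj}\neq0$, the quantity $J=(2/n)\sum_{i\in I}x_{ij}(y_i-\mathbf x_i^T\hat\beta_k)$ satisfies $|J|=\lambda_n/|\tilde\beta_{kj}|$.

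Adding $t$ to $\hat\beta_{kj}$ shows that $F_n(\tilde A_n)\le F_n(\hat A_n)-tJ+t^2P_nx_j^2$ for every $t$. Hence $J^2\le4\Delta_nP_nx_j^2$. ∎

**Lemma 2.** *Let $P$ be fixed and satisfy C1. Suppose that $K$-tuples $A_n$ satisfy $\limsup_nP(g_{A_n}\wedge T)\le m_K$ for every $T$. Then $\bar{\mathcal A}\ne\emptyset$, $\rho(A_n)\to0$ and $\Phi(A_n,P)\to m_K$.*

*Proof.* It suffices to find, within any subsequence, a further one along which the conclusions hold. We treat the components $(\beta_k^n,\mu_k^n)$ in turn, passing to subsequences as we go.

If $\|\mu_k^n\|\to\infty$, set $E_k=\emptyset$. Otherwise, arrange that $\mu_k^n\to\mu_k^\infty$, and choose a subsequence for which the subspace

$$E_k=\{\mathbf x:\mathbf x^T\beta_k^n\text{ converges}\}$$

has maximal dimension. Then $|\mathbf x^T\beta_k^n|\to\infty$ for every $\mathbf x\notin E_k$, since otherwise a further subsequence would enlarge $E_k$. If $\Pi_k$ is the orthogonal projection onto $E_k$, then $\Pi_k\beta_k^n$ has a limit $\beta_k^\infty$.

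It follows that $g_{A_n}$ converges pointwise to

$$g(z)=\min_{k:\,\mathbf x\in E_k}\ell_{(\beta_k^\infty,\mu_k^\infty)}(z),\qquad\min\emptyset=\infty .$$

Bounded and monotone convergence give $Pg\le m_K$, so $\mathbf x\in\bigcup_kE_k$ almost surely. On this union, $g_{A_n}\le C(1+\|z\|^2)$. Dominated convergence gives $\Phi(A_n,P)\to Pg$, and therefore $Pg=m_K$.

Form $A_n'$ from $A_n$ by replacing each component having $E_k\neq\emptyset$ with $(\beta_k^\infty+\beta_k^n-\Pi_k\beta_k^n,\ \mu_k^\infty)$. Then $g_{A_n'}\le g$, so $A_n'\in\bar{\mathcal A}$. Also $\|A_n-A_n'\|\to0$. ∎

*Proof of Theorem 1.* Applying Lemma 2 to a minimizing sequence gives some $\bar A\in\bar{\mathcal A}$. By Lemma 1,

$$P(g_{\hat A_n}\wedge T)\le\Phi(\hat A_n,P_n)+T\omega_n\le\Phi(\bar A,P_n)+Kd\lambda_n+T\omega_n .$$

Almost surely, the right side tends to $m_K$ for every $T$, and Lemma 2 gives (a). For $\tilde A_n$, omit the term $Kd\lambda_n$.

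In (b), both $\hat A_n$ and $\tilde A_n$ approach relabelings of $\bar A$. On bounded sets of tuples, $|g_A-g_{A'}|\le C\|A-A'\|(1+\|z\|^2)$, so $\Delta_n=o_P(1)$. With high probability some $\hat\beta_{kj}$ is nonzero, and all $\tilde\beta_{kj}$ are $O_P(1)$. Lemma 1 now gives $\lambda_n\to0$. ∎

### B.2. Proof of Theorem 2

The first lemma shows that a small cluster cannot gain appreciably more than its longest member would gain alone.

**Lemma 3.** *Assume C3 and $d=o(n)$. For each $\epsilon\in(0,1)$ there is $\delta>0$ such that, with high probability, every nonempty $S\subset\{1,\dots,n\}$ with $|S|\le\delta n$ satisfies*

$$\frac1{|S|}\Big\|\sum_{i\in S}\mathbf x_i\Big\|^2\le\max_{i\in S}\|\mathbf x_i\|^2+\epsilon(1+\xi_1)n .$$

*Proof.* Put $H_{il}=\mathbf x_i^T\mathbf x_l$ for $i\ne l$, $H_{ii}=0$, and $H(S)=\sum_{i,l\in S}H_{il}$. Since $EH_{il}^4\le L^8d^2$,

$$N:=\Big(\sum_{i,l}H_{il}^4\Big)^{1/2}=O_P(nd)=o_P(n^2).$$

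Let $D$ be the maximum of $H(S)/|S|$ over $1\le|S|\le\delta n$, attained at a set $S$ of size $m$. It suffices to show that the event $D>\epsilon(1+\xi_1)n$ has vanishing probability, so we work on this event.

Hölder's inequality gives $mD\le m^{3/2}N^{1/2}$. Hence $m\ge D^2/N\ge\epsilon^2n^2/N$. Fix an integer $m_0$. After discarding an event of vanishing probability, we have $m\ge\max(m_0,2)$ and $N\le D^2/1024$.

Maximality gives $H(S\setminus\{i\})\le(m-1)D$, so

$$\sum_{l\in S}H_{il}\ge D/2\qquad\text{for every }i\in S .$$

Keeping the data fixed, form $S'\subset S$ by retaining each element independently with probability $1/8$. Call $i\in S$ bad if $\sum_{l\in S'}H_{il}<D/32$. This sum has mean at least $D/16$ and variance at most $\frac18\sum_{l\in S}H_{il}^2$. By the Chebyshev and Cauchy–Schwarz inequalities, the expected number of bad indices is at most

$$128D^{-2}\sum_{i,l\in S}H_{il}^2\le128\,mN/D^2\le m/8 .$$

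So there is a choice of $S'$ for which $|S'|$ and the number of bad indices add up to at most $m/4$.

Let $S''$ consist of the indices in $S\setminus S'$ that are not bad, and let $v=\sum_{l\in S'}\mathbf x_l$. Then $|S''|\ge3m/4$, and $\mathbf x_i^Tv\ge D/32$ for $i\in S''$. In particular, $v\ne0$. By the definition of $D$,

$$\|v\|^2\le|S'|(n\xi_1+D)\le mD/(2\epsilon).$$

Consequently,

$$\frac{(\mathbf x_i^Tv)^2}{\|v\|^2}\ge\frac{\epsilon^2n}{512\,m}\qquad\text{for all }i\in S''.\tag{B.3}$$

Now take deterministic disjoint sets $S',S''$, and condition on the observations in $S'$. When $v\neq0$, the events in (B.3) are independent. By C3, each has probability at most $(C_1m/n)^2$, where $C_1=512L^2/\epsilon^2$. There are at most $(3en/m)^m$ triples $(S,S',S'')$ with $|S|=m$.

Choose $\delta$ so that $C_1\delta\le1$ and $3eC_1^{3/2}\delta^{1/2}\le1/2$. The probability that some triple with $m_0\le m\le\delta n$ and $|S''|\ge3m/4$ satisfies (B.3) is at most

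$$\sum_{m_0\le m\le\delta n}(3en/m)^m(C_1m/n)^{3m/2}\le2^{1-m_0}.$$

Since $m_0$ is arbitrary, the lemma follows. ∎

The next two lemmas allow for unbounded slopes.

**Lemma 4.** *Assume C3 and C4, and let $c_0>0$. There is a constant $C_0$ with the following property. If $T\ge C_0$, $A$ has at most $K$ components and $P(f_A\wedge T)\le c_0$, then $Pf_A^2\le C_0$. Consequently, for every $A$ with at most $K$ components and every $T\ge C_0$,*

$$P(f_A\wedge T)\ge F(A)\wedge c_0-C_0/T .$$

*Proof.* The empty tuple is covered by taking $C_0>c_0$. Otherwise, write $\beta_k=\|\beta_k\|u_k$ and $\mu_k=\|\mu_k\|v_k$ with unit vectors $u_k,v_k$. Put $c=w^2/(8L^4)$. By the Paley–Zygmund inequality, $\min_k(\mathbf x^Tu_k)^2\ge w/2$ with probability at least $2c$. With $a^2=(K+1)L^2/c$, the probability that $|y|>a$ or some $|\mathbf x^Tv_k|>a$ is at most $c$. So, with probability at least $c$,

$$f_{\theta_k}\ge\{(w/2)^{1/2}\|\beta_k\|-a\}_+^2+\tau(\|\mu_k\|^2-2a\|\mu_k\|)\qquad\text{for all }k .$$

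Let $T_0=(c_0+\tau KL^2+1)/c$. The right side exceeds $T_0$ once $\|\theta_k\|$ exceeds some constant $R_0$. If every component had norm above $R_0$ and $T\ge T_0$, we would get $P(f_A\wedge T)\ge cT_0-\tau KL^2>c_0$.

Thus some component $\theta$ has norm at most $R_0$. The bounds $-\tau\sum_k(\mathbf x^Tv_k)^2\le f_A\le f_\theta$ and C3 then bound $Pf_A^2$. The last claim follows from $(f_A-T)_+\le f_A^2/T$. ∎

**Lemma 5.** *Assume C3 and $d=o(n)$, and fix $R,T,\eta>0$. With high probability, $P_n(f_A\wedge T)\ge P(f_A\wedge T)-\eta$ for all $A$ with at most $K$ components and $\max_k\|\mu_k\|\le R$.*

*Proof.* For $T'>0$, let $\chi_A=(f_A\wedge T)\vee(-T')$. Then $|(P_n-P)\chi_A|\le(T+T')\omega_n$, and

$$\chi_A\ge f_A\wedge T\ge\chi_A-\sum_k(2\tau\mathbf x^T\mu_k-T')_+ .$$

Symmetrization, (B.2) and the inequality $(t-T')_+\le t^2/(4T')$ give

$$\sup_{\|\mu\|\le R}P_n(2\tau\mathbf x^T\mu-T')_+\le\tau^2R^2L^2/T'+O_P\{(d/n)^{1/2}\}.$$

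Choose $T'$ large and apply (B.1). ∎

*Proof of Theorem 2.* Call a random sequence $A_n$ a *near-minimizer* if $F_n(A_n)-F_n(\tilde A_n)=o_P(1)$. We prove the conclusions for every near-minimizer. By Lemma 1, this includes $\hat A_n$ when $d\lambda_n\to0$.

*Step 1: constants.* Increasing $B$ strengthens the claims, so assume $\tau B\ge(1+\tau K)L^2$. Fix $0<\eta<\min(\epsilon,1)/5$, and put $c_0=L^2+\tau KB+1$. Take $T\ge C_0$ with $C_0/T\le\eta$. Take $\delta\le\eta/(KT)$ small enough for Lemma 3 to hold with a tolerance $\epsilon'$ satisfying $\tau K(1+B)\epsilon'\le\eta$. Finally, take $R\ge B$ with

$$\tau R^2\ge2T,\qquad 16L^2/R^2\le\delta/2,\qquad16K(TL^2+\tau L^4)/R^2\le\eta .$$

Call a component *far* if $\|\mu_k\|>R$. For a $K$-tuple $A$, let $j$ be the number of far components, and let $A^-$ be the tuple of the others. If component $k$ is far and $v_k=\mu_k/\|\mu_k\|$, then

$$f_{\theta_k}(z)<T\quad\Longrightarrow\quad\mathbf x^Tv_k>R/4.\tag{B.4}$$

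*Step 2: population risk.* By (B.4),

$$f_A\ge f_{A^-}\wedge T-\sum_{k\text{ far}}\{T+\tau(\mathbf x^Tv_k)^2\}\,1\{\mathbf x^Tv_k>R/4\}.$$

The sum has expectation at most $\eta$. Lemma 4 therefore gives

$$F(A^-)\ge F(A)\ge F(A^-)\wedge c_0-2\eta.\tag{B.5}$$

*Step 3: empirical lower bound.* Assign each observation to a best component of $A$. For far $k$, let $S_k$ be the set of $i$ assigned to $k$ with $f_A(z_i)<T$. By (B.4) and (B.1), with high probability $|S_k|\le\delta n$ for all $A$ and $k$. Outside $\bigcup_kS_k$, we have $f_A(z_i)\ge f_{A^-}(z_i)\wedge T$. If $\xi_1\le B$ and $S_k\neq\emptyset$, Lemma 3 gives

$$\sum_{i\in S_k}f_A(z_i)\ge-\frac{\tau}{|S_k|}\Big\|\sum_{i\in S_k}\mathbf x_i\Big\|^2\ge-\tau\max_{i\in S_k}\|\mathbf x_i\|^2-\frac{\eta n}K .$$

The sets $S_k$ are disjoint, so

$$F_n(A)\ge P_n(f_{A^-}\wedge T)-K\delta T-\tau\sum_{i\le j}\xi_i-\eta .$$

By Lemmas 4 and 5, with high probability,

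$$F_n(A)\ge F(A^-)\wedge c_0-\tau\sum_{i\le j}\xi_i-4\eta\tag{B.6}$$

for all $A$, provided $\xi_1\le B$. For tuples with $j=0$, Lemma 3 was not used and this proviso is unnecessary.

*Step 4: empirical upper bound.* For $0\le l\le K-1$, let $A^*$ be an optimal $(K-l)$-tuple, which exists by Theorem 1. Lemma 4 gives $Pf_{A^*}^2\le C_0$. Hence $F_n(A^*)=M_{K-l}+o_P(1)$ and $\max_i\{|f_{A^*}(z_i)|+y_i^2\}=O_P(n^{1/2})$.

Append to $A^*$ the components $(0,\mathbf x_i)$ for the $l$ longest $\mathbf x_i$. The value of $f$ at each of these observations is then at most $y_i^2-\tau\|\mathbf x_i\|^2$. So a near-minimizer satisfies, with high probability,

$$F_n(A_n)\le M_{K-l}-\tau\sum_{i\le l}\xi_i+\eta=M_K-V_n(l)+\eta,\qquad0\le l\le K-1.\tag{B.7}$$

*Step 5: comparison.* Let $j$ now refer to $A_n$, and suppose $\xi_1\le B$. Inequalities (B.6) and (B.7) with $l=0$ give $F(A_n^-)\wedge c_0\le L^2+\tau KB+5\eta<c_0$. Thus $j\le K-1$, and the minimum with $c_0$ can be dropped.

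Since $F(A_n^-)\ge M_{K-j}$, the same two inequalities give $V_n(j)\ge V_n(l)-5\eta$ for every $l$. With $l=j$, they give $F(A_n^-)\le M_{K-j}+5\eta$. By (B.5), $|F(A_n)-M_{K-j}|\le5\eta$. This proves (c).

If $\Gamma_n\le-\epsilon$, then $\tau\xi_1\le M_{K-1}-M_K\le\tau B$, so the preceding argument applies. The bound $V_n(j)\ge V_n(0)-5\eta>-\epsilon$ forces $j=0$. This proves (a).

If $\Gamma_n\ge\epsilon$, then (B.7) gives $F_n(A_n)\le M_K-\epsilon+\eta$. Were $j=0$, (B.6) would give $F_n(A_n)\ge M_K-4\eta$, a contradiction. So some center has norm above $R\ge B$, and (B.5) gives $F(A_n)\ge M_{K-1}-2\eta$. This proves (b). ∎

### B.3. Proof of Theorem 3

**Lemma 6.** *Assume C3 and C5. There are nonnegative random variables $Z_n=O_P(1)$ such that, for all $A$ with $\rho(A)\le1$,*

$$F_n(A)-F_n(\bar A)\ge\kappa\rho(A)^2/16-Z_nd/n .$$

*Proof.* After relabeling, write $A=\bar A+h$, with $\|h\|=\rho(A)$ and $h_k=(b_k,a_k)$. Let

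$$\psi_k=-2\big((y-\mathbf x^T\bar\beta_k)\mathbf x,\ \tau(\mathbf x-\bar\mu_k)\big).$$

By the Cauchy–Schwarz inequality, $E\|\psi_k\|^2\le Cd$. Put $\Lambda^2=8L^4/\kappa$. For $\|h\|\le r\le1$, define

$$f_h^r=\min_k\big\{f_{\bar\theta_k}+\psi_k^Th_k+(\mathbf x^Tb_k)^2\wedge(\Lambda r)^2+\tau\|a_k\|^2\big\}.$$

Without the truncation, this would equal $f_{\bar A+h}$. Hence $f_h^r\le f_{\bar A+h}$, and

$$P(f_{\bar A+h}-f_h^r)\le\sum_kE(\mathbf x^Tb_k)^4/(\Lambda r)^2\le\kappa r^2/8 .$$

Let $U(r)=\sup_{\|h\|\le r}(P-P_n)(f_h^r-f_{\bar A})\ge0$, and put $\alpha=(d/n)^{1/2}$. For each $z$, $f_h^r(z)$ is a $C$-Lipschitz function of the $3K$ numbers $\psi_k^Th_k$, $\Lambda r\,\mathbf x^Tb_k$ and $\|a_k\|^2$. Symmetrization and (B.2) give

$$EU(r)\le C(r\alpha+r^2\alpha+r^2n^{-1/2})\le Cr\alpha .$$

Summing over $r\in\{1,\frac12,\frac14,\dots\}$, set

$$Y=\sum_{r\ge\alpha}\frac{U(r)}{r^{3/2}\alpha^{1/2}}+\sum_{r<\alpha}\frac{U(r)}{\alpha^2}.$$

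The expectations are bounded by geometric series, so $EY\le C$. By Young's inequality, for each such $r$,

$$U(r)\le Y(r^{3/2}\alpha^{1/2}+\alpha^2)\le\kappa r^2/16+C(Y+Y^4)\alpha^2 .$$

If $r/2<\rho(A)\le r$, then C5 gives $F_n(A)-F_n(\bar A)\ge\kappa r^2/4-\kappa r^2/8-U(r)$. The lemma follows with $Z_n=C(Y+Y^4)$. ∎

*Proof of Theorem 3.* (a) By the proof of Theorem 2(a) and C5, every near-minimizer has $\rho(A_n)=o_P(1)$. Apply Lemma 6, using $F_n(\tilde A_n)\le F_n(\bar A)$ and $F_n(\hat A_n)\le F_n(\bar A)+Kd\lambda_n$.

(b) The centers are not penalized, so each $\hat\mu_k$ with a nonempty cluster is the mean of that cluster. The sample mean $P_n\mathbf x$ is thus a convex combination of the $\hat\mu_k$. Let $\Pi$ project onto the orthogonal complement of the span of $\bar\mu_1,\dots,\bar\mu_K$ and $E\mathbf x$. Then

$$\rho(\hat A_n)^2\ge X:=\|\Pi P_n\mathbf x\|^2 .$$

The vectors $\Pi\mathbf x_i$ are centered, and $\Pi$ has rank at least $d/2$. By C4, $EX\ge wd/(2n)$. Expanding the fourth power gives $EX^2\le3E\|\mathbf x\|^4/n^2\le3L^4d^2/n^2$. The Paley–Zygmund inequality, $\Pr(X\ge EX/2)\ge(EX)^2/(4EX^2)$, completes the proof. ∎

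### B.4. Proof of Theorem 4

Let $\bar A$ and $\bar A'$ be elements of $\bar{\mathcal A}$ nearest to $\tilde A_n$ and $\hat A_n$, respectively. They could be different relabelings. Let $\mathcal B$, $\mathcal B'$ and $\hat{\mathcal B}$ index the nonzero regression coefficients of $\bar A$, $\bar A'$ and $\hat A_n$. Suppose that

$$\hat{\mathcal B}\subset\mathcal B\qquad\text{and}\qquad\rho(\hat A_n)<\beta_{\min}.\tag{B.8}$$

Then $\mathcal B'\subset\hat{\mathcal B}\subset\mathcal B$. Since $|\mathcal B'|=|\mathcal B|$, the three sets coincide and selection is exact. We show that (B.8) holds with high probability.

(a) By Lemma 1, a pair in $\hat{\mathcal B}\setminus\mathcal B$ would force

$$\lambda_n\le4Kd\,\rho(\tilde A_n)^2\max_jP_nx_j^2=o_P(\lambda_n).$$

This gives the first part of (B.8), and Theorem 1 gives the second.

(b) The assumptions imply $d/n=o(\lambda_n)$, $d/n=o(\beta_{\min}^2)$ and $s\lambda_n\to0$. By Theorem 3(a), with high probability $|\tilde\beta_{kj}|\ge|\bar\beta_{kj}|/2$ on $\mathcal B$. Then $W(\hat A_n)\le W(\bar A)$ gives

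$$F_n(\hat A_n)\le F_n(\bar A)+2s\lambda_n .$$

Lemma 6, applied to $\tilde A_n$, gives $F_n(\bar A)-F_n(\tilde A_n)=O_P(d/n)$. Hence $\Delta_n=O_P(s\lambda_n)$, so $\hat A_n$ is a near-minimizer and $\rho(\hat A_n)=o_P(1)$. Lemma 6 now yields $\rho(\hat A_n)^2=O_P(s\lambda_n)=o_P(\beta_{\min}^2)$, the second part of (B.8).

By Chebyshev's inequality, $\max_jP_nx_j^2\le2L^2$ with probability at least $1-d/n$. By Lemma 1, a pair in $\hat{\mathcal B}\setminus\mathcal B$ would then force

$$\lambda_n^2\le8L^2\rho(\tilde A_n)^2\Delta_n=O_P(s\lambda_nd/n)=o_P(\lambda_n^2).$$

This gives the first part.

Finally, when the three supports coincide, $W(\hat A_n)\le W(\bar A')$ and Lemma 6 give, with high probability,

$$\frac{\kappa}{16}\rho(\hat A_n)^2-Z_n\frac dn\le\lambda_n\sum_{(k,j)\in\mathcal B}\frac{|\hat\beta_{kj}-\bar\beta'_{kj}|}{|\tilde\beta_{kj}|}\le\frac{2s^{1/2}\lambda_n}{\beta_{\min}}\,\rho(\hat A_n).$$

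Solving this quadratic inequality gives the stated rate. ∎
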